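# A short proof of the representation theorem for recursive estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerencsér's representation theorem concerns recursive estimators with resetting, driven by $L$-mixing noise. It expresses the estimation error as a weighted average of the correction terms at the true parameter, plus a residual whose $L_m$-norms all decay polynomially faster than $t^{-1/2}$. The aim of this paper is a short, self-contained proof, covering the continuous-time recursion, the discrete-time recursion and the Djereveckii–Fradkov–Ljung (DFL) scheme. The main tool is one pathwise estimate, Lemma 3.2, proved by bisecting an interval. It shows in turn that resetting stops, that the estimator converges with a rate, and that the representation holds. Exponential moments and $L^+$-mixing are not needed, and the residual is bounded uniformly in time.

**Keywords:** recursive estimation; strong approximation; resetting; $L$-mixing processes; sewing lemma.

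## 1 Introduction

The purpose of this paper is to simplify the proof of the strong approximation theorems of Gerencsér [10, Theorems 4.1–4.3]. They are the basis of his analysis of pathwise regret in adaptive prediction and control.

The *original proof*, the only one we know, has several layers. It imports from [8] the rate of convergence of the moments, a bound on the probability of a reset, and the analysis of the perturbation in the DFL scheme. It then expands a nonlinear variation of constants formula into five terms, using up to three derivatives of the flow. This expansion is substituted into itself, and the result is estimated by the inequality of [9] for multiple integrals of $L$-mixing processes.

The *present proof* uses none of these steps. An elementary moment bound shows that, after a random time having all moments, the integrals of the noise at a fixed parameter value have square-root size, up to a small power of time. The rest is deterministic. By bisection we show that on an interval $[s,qs]$ the parameter in the noise may be frozen at its true value $x^*$, at a cost of about
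$$s^{-1}+s^{-1/2}\sup_{s\le r\le qs}|x_r-x^*|.$$
Bounding the supremum by a constant gives the end of resetting and a rate of almost $s^{-1/2}$. Inserting that rate into the same estimate gives the theorem. The only outside tools are textbook facts, such as the inequalities of Gronwall and Sobolev.

Several *ideas are borrowed*. Comparison with an ODE is classical [14], and its use on geometrically growing intervals follows [8, 10]. The moment bound is a special case of an inequality of [7] and is proved in the Appendix. The bisection is the argument behind Young's integral [16], the sewing lemma [5, 11] and Davie's a priori estimates [4]. We run it at the critical exponent $1/2$, where it costs a logarithm. Treating the time-integrated field as the driving signal comes from nonlinear Young integration [3, 6], and sewing has been applied to averaging in [12].

Among *related results*, almost sure approximations under dependent noise were obtained in [15] and, for linear algorithms, in [2]. For Markovian noise, residuals can be estimated through the Poisson equation, see [1] and the recent [13]. In [13] a moment bound on the normalized error is a separate input. No Markov structure is assumed here.

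Section 2 gives the algorithms and conditions, and Section 3 the theorems and their proofs.

## 2 Basic notions, algorithms and conditions

Write $\|Y\|_m=\mathrm E^{1/m}|Y|^m$. A family $u$ of random variables is *$M$-bounded* if the supremum $M_m(u)$ of their $L_m$-norms is finite for every $m<\infty$. We write $u_t=O_M(c_t)$ if $(u_t/c_t)$ is $M$-bounded. For a single variable, $Y=O_M(1)$ means that all its moments are finite. The norm $\|f\|_{C^k}$ is the sum of the supremum norms of the derivatives of $f$ of orders $0,\dots,k$. The integer part of $t$ is $[t]$.

Let $(\mathcal F_t)$ be an increasing and $(\mathcal F_t^+)$ a decreasing family of $\sigma$-algebras, with $\mathcal F_t$ independent of $\mathcal F_t^+$ for each $t$.

**Definition 2.1** ([7]). *A progressively measurable, $M$-bounded process $(u_t(x))$ is $L$-mixing, uniformly in $x$, if for every $m$ the function*
$$\gamma_m(h,u)=\sup_{t\ge h,\;x}\big\|u_t(x)-\mathrm E(u_t(x)\mid\mathcal F^+_{t-h})\big\|_m$$
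*has a finite integral $\Gamma_m(u)$ over $h\ge0$.*

For sequences the integral is replaced by a sum. If $(u_n)$ is $L$-mixing, then so is $(u_{[t]})$, with respect to $(\mathcal F_{[t]},\mathcal F^+_{[t]})$.

Throughout, $D\subset\mathbb R^p$ is open, $D_0\subset D$ is compact, $x^*,\xi\in\operatorname{int}D_0$, and $0<\varepsilon\le1/2$. The field $H$ and the perturbation $\delta H$ below are random.

**Algorithm CR.** Starting from $x_1=\xi$, solve
$$\dot x_t=\frac1t\big(H(t,x_t)+\delta H(t)\big).\tag{2.1}$$
Whenever the left limit $x_{t-}$ lies on $\partial D_0$, reset to $x_t=\xi$.

For each algorithm, $\tau(\sigma)\le\infty$ denotes its first reset time strictly after $\sigma$.

**Condition 2.1.** *On some open set $U$ with $D_0\subset U\subset D$, the field $H$ is almost surely $C^3$ in $x$, and its $x$-derivatives of orders $0,\dots,3$ are $M$-bounded. Moreover $H$ and $H_x$ are $L$-mixing, uniformly in $x\in U$.*

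**Condition 2.2.** *$\mathrm EH(t,x)=G(x)+O(t^{-1/2-\varepsilon})$, uniformly in $x\in D_0$.*

Let $y(t,s,x)$ be the solution of the associated ODE $\dot y_t=G(y_t)/t$ with $y_s=x$.

**Condition 2.3.** *$G$ is $C^2$ on $D$ and $G(x^*)=0$. There are a compact convex set $D_0'$ with $D_0\subset D_0'\subset D$ and constants $C_0\ge1$, $\alpha>1/2$ such that, for $t\ge s\ge1$:*

*(i) $y(t,s,x)$ exists in $D$ for $x\in D_0'$, lies in $D_0'$ for $x\in D_0$, and lies in $\operatorname{int}D_0$ for $x=\xi$;*

*(ii) $\|y_x(t,s,x)\|\le C_0(s/t)^\alpha$ for $x\in D_0'$.*

Put $A^*=G_x(x^*)$ and $\Phi(t,s)=y_x(t,s,x^*)=e^{A^*\log(t/s)}$. By (ii) and convexity, for $x\in D_0$,
$$\|\Phi(t,s)\|\le C_0(s/t)^\alpha,\qquad |y(t,s,x)-x^*|\le C_0(s/t)^\alpha|x-x^*|.\tag{2.2}$$

**Condition 2.4.** *$\delta H$ is measurable and $M$-bounded, and for each $q>1$*
$$\sup_{s\le\sigma\le qs}\int_\sigma^{\tau(\sigma)\wedge q\sigma}|\delta H(r)|\,\frac{dr}r=O_M(s^{-1/2-\varepsilon}).\tag{2.3}$$

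By Minkowski's inequality on $[s,q^2s]$, the bound (2.3) is preserved when a process of order $O_M(t^{-1/2-\varepsilon})$ is added to the integrand $\delta H(t)$.

**Algorithm DR.** Let $x_0=\xi$ and
$$x_{n-}=x_{n-1}+\frac1n\big(H(n,x_{n-1})+\delta H(n)\big),\qquad n\ge1.$$
Put $x_n=x_{n-}$ if $x_{n-}\in\operatorname{int}D_0$. Otherwise reset to $x_n=\xi$.

**Condition 2.5.** *$\delta H$ is $M$-bounded, and for each $q>1$, with $s$ and $\sigma$ integers,*
$$\sup_{s\le\sigma\le qs}\ \sum_{\sigma\le n\le\tau(\sigma)\wedge q\sigma}\frac{|\delta H(n)|}n=O_M(s^{-1/2-\varepsilon}).\tag{2.4}$$

**Algorithm DFL.** Let $Q$ be a polynomial map of degree at most two, let $x_0=\xi$, and let $\phi_0$ be non-random. With the resetting rule of Algorithm DR, put
$$\phi_{n+1}=A(x_n)\phi_n+B(x_n)e_n,\qquad x_{n-}=x_{n-1}+\frac1nQ(\phi_n).$$
The frozen state, with non-random initial value $\bar\phi_1(x)$, and the mean field are defined by
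$$\bar\phi_{n+1}(x)=A(x)\bar\phi_n(x)+B(x)e_n,\qquad G(x)=\lim_{n\to\infty}\mathrm EQ(\bar\phi_n(x)).$$

**Condition 2.6.** *$A$ and $B$ are $C^3$ on $D$. For some positive definite $P$ and $0<\lambda_0<1$ we have $A(x)^TPA(x)\le\lambda_0P$ on $D_0$. The sequence $(e_n)$ is wide-sense stationary and $L$-mixing.*

*Discussion of the conditions.* All of these are contained in the assumptions of [10, Section 3], where $\varepsilon$ is normalized to be less than $1/2$. We have dropped the exponential moments required in Conditions 3.2 and 3.8 of [10], and weakened $L^+$-mixing to $L$-mixing. The paths in [10] are left-continuous at resets. This makes no difference, since the uniform bound (3.1) below passes to left limits.

## 3 The strong approximation theorems

**Theorem 3.1.** *Under Conditions 2.1–2.4, Algorithm CR is almost surely defined for all $t\ge1$. For every $0<\nu<\min(\alpha,1/2+\varepsilon)$,*
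$$\sup_{t\ge1}\ t^\nu\Big|x_t-x^*-\int_1^t\Phi(t,r)H(r,x^*)\,\frac{dr}r\Big|=O_M(1).\tag{3.1}$$

**Theorem 3.2.** *For Algorithm DR, assume that $H([t],x)$ satisfies Conditions 2.1–2.3 and that Condition 2.5 holds. Then for every $0<\nu<\min(\alpha,1/2+\varepsilon)$,*
$$\sup_{N\ge1}\ N^\nu\Big|x_N-x^*-\sum_{n=1}^N\frac1n\Phi(N,n)H(n,x^*)\Big|=O_M(1).\tag{3.2}$$

**Theorem 3.3.** *For Algorithm DFL, assume Conditions 2.3 and 2.6. Then (3.2) holds with $H(n,x^*)=Q(\bar\phi_n(x^*))$ for every $0<\nu<\min(\alpha,1)$.*

*Discussion of the results.* Taking $\nu=1/2+\varepsilon_x$ shows that the residual is $O_M(t^{-1/2-\varepsilon_x})$ for every $\varepsilon_x<\min(\alpha-1/2,\varepsilon)$. This is the assertion of Theorems 4.1–4.3 of [10]. Here, in addition, the supremum over time is inside the moment, and every $\varepsilon<1/2$ is admissible for the DFL scheme.

If the first block row of $A^*$ is $(-I,0)$, then that of $\Phi(N,n)/n$ is $(I/N,0)$. Thus Theorem 4.4 of [10], on partially stochastic Newton methods, also follows.

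### Proof of Theorem 3.1

*Reductions.* Take $x^*=0$. Let $\chi$ be a smooth function with compact support in $U$ and equal to $1$ on $D_0$. For $m>p$, Sobolev's inequality gives
$$\sup|f|^m\le C\int|f_x|^m\,dx$$
for all $C^1$ functions $f$ vanishing outside $\operatorname{supp}\chi$. Applying it to $\chi H$ and its first two derivatives, and taking expectations, we get $\|\chi H(t,\cdot)\|_{C^2}=O_M(1)$. In particular, expectation commutes with these derivatives. Define on $\mathbb R^p$
$$\bar H=\chi H-\mathrm E(\chi H),\qquad L_t=\|\bar H(t,\cdot)\|_{C^2},\qquad W_{a,b}(x)=\int_a^b\bar H(r,x)\,\frac{dr}r.$$
Then $L_t=O_M(1)$, and $\bar H$ and $\bar H_x$ are zero-mean and uniformly $L$-mixing. By cutting off $G$ outside a neighbourhood of $D_0'$, we may assume that $G$ is $C^2$ on $\mathbb R^p$ with compact support. ODE trajectories starting in $D_0$ are unaffected.

The process $\|\chi H(t,\cdot)\|_{C^1}+|\delta H(t)|$ is $M$-bounded, hence almost surely locally integrable. So (2.1) has a unique absolutely continuous solution between resets, with a locally integrable bound on its speed. Between two resets the path travels at least $\operatorname{dist}(\xi,\partial D_0)>0$. Hence resets do not accumulate, and $x_t$ exists for all $t$.

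By Condition 2.2, between resets
$$\dot x_t=\frac1t\big(G(x_t)+\bar H(t,x_t)+\delta_t\big),\qquad\text{where }\delta\text{ satisfies (2.3)}.\tag{3.3}$$
Also, with $\mathbb T=[1,\infty)$,
$$\begin{gathered}x_t\in D_0\ \text{ for }t\in\mathbb T,\\ \tau\in\mathbb T,\quad x_{\tau-}\notin\operatorname{int}D_0,\quad x_\tau=\xi\quad\text{for every reset time }\tau.\end{gathered}\tag{3.4}$$
From now on we use only these two properties of the path. The argument is equally valid for $\mathbb T=\{1,2,\dots\}$, and it bounds the supremum in (3.1) over $t\in\mathbb T$. This will give Theorem 3.2 as well.

*Choice of constants.* Put $\beta=\nu/2$ and $\eta=(1/2+\varepsilon-\nu)/4>0$, so that $\beta+\eta<1/2$. By (2.2) and Condition 2.3(i), the set
$$\mathcal O=\{y(t,1,\xi):t\ge1\}\cup\{0\}$$
is a compact subset of $\operatorname{int}D_0$. It contains every $y(t,s,\xi)=y(t/s,1,\xi)$. Choose $\rho>0$ such that all points within distance $(C_0+1)\rho$ of $\mathcal O$ lie in $\operatorname{int}D_0$. Since $\nu<\alpha$, there is an integer $q\ge2$ with
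$$C_0q^{-\alpha}\le\tfrac12q^{-\nu},\qquad C_0q^{-\alpha}\max_{x\in D_0}|x|\le\rho/2.\tag{3.5}$$
Below, $C$ and the constants implied by $O(\cdot)$ are non-random and independent of time.

**Lemma 3.1.** *There is a random positive integer $T=O_M(1)$ such that, almost surely, for all $s\ge T$ and $s\le a\le b\le qs$,*
$$\int_a^{a+1}L_r\,\frac{dr}r\le s^{\eta-1},\tag{3.6}$$
$$\|W_{a,b}\|_{C^1}\le s^{\eta-1}\max(1,b-a)^{1/2},\tag{3.7}$$
$$\int_s^{\tau(s)\wedge qs}|\delta_r|\,\frac{dr}r\le s^{-2\beta}.\tag{3.8}$$

**Proof.** For each integer $n\ge1$, consider the $O(n^{p+2})$ variables
$$\int_i^{i+1}L_r\,dr,\qquad \frac{n\,\big(|W_{i,j}(x)|+\|\partial_xW_{i,j}(x)\|\big)}{(j-i)^{1/2}},\qquad n^{1/2+\varepsilon}\sup_{n\le\sigma\le qn}\int_\sigma^{\tau(\sigma)\wedge q\sigma}|\delta_r|\,\frac{dr}r,$$
where $n\le i<j\le3qn$ are integers and $x\in n^{-1}\mathbb Z^p\cap\operatorname{supp}\chi$. They are $M$-bounded uniformly in all indices, by Minkowski's inequality, Lemma 4.1 with $f_r=n/r$, and (2.3), respectively. By Lemma 4.2 they are all at most $Kn^{\eta/2}$, for a single $K=O_M(1)$.

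Let $n=[s]$. Rounding $a$ and $b$ down to integers $i$ and $j$ changes $W_{a,b}$ by at most $2Kn^{\eta/2-1}$ in the $C^1$-norm. Since $\|W_{i,j}\|_{C^2}\le3qKn^{\eta/2}$, moving $x$ to the nearest point of $n^{-1}\mathbb Z^p$ changes $W_{i,j}$ and its derivative by at most $CKn^{\eta/2-1}$. Both vanish outside $\operatorname{supp}\chi$.

It follows that (3.6)–(3.8) hold for all $s\ge1$ with the right sides multiplied by $CKs^{-\eta/2}$. Take $T=[(CK)^{2/\eta}]+1$. ∎

We now fix a sample path for which Lemma 3.1 holds. The next lemma is the main step.

**Lemma 3.2.** *Let $T\le s\le t\le qs$ and $t<\tau(s)$, and put $\mu=\min(1,\sup_{s\le r\le t}|x_r|)$. Then*
$$x_t=x_s+\int_s^tG(x_r)\,\frac{dr}r+W_{s,t}(0)+O\big(s^{-2\beta}+s^{-\beta}\mu\big).\tag{3.9}$$

**Proof.** For $[a,b]\subset[s,t]$ define
$$I_{a,b}=\int_a^b\big(\bar H(r,x_r)-\bar H(r,x_a)\big)\frac{dr}r,\qquad V_{a,b}=\int_a^b|G(x_r)+\delta_r|\,\frac{dr}r.$$
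Let $w_n=2^{n/2}s^{\eta-1}$, $k_0=1$ and $k_{n+1}=(1+w_n)k_n+1$. We claim that
$$|I_{a,b}|\le k_nw_n(w_n+V_{a,b})\qquad\text{whenever }b-a\le2^n.\tag{3.10}$$

If $b-a\le1$, then (3.3) and (3.6) give $|x_r-x_a|\le w_0+V_{a,b}$ on $[a,b]$. Since $\bar H(r,\cdot)$ is $L_r$-Lipschitz, a second use of (3.6) proves the case $n=0$.

Assume (3.10) for $n$. Let $b-a\le2^{n+1}$, and let $c$ be the midpoint of $[a,b]$. We have the identity
$$I_{a,b}=I_{a,c}+I_{c,b}+W_{c,b}(x_c)-W_{c,b}(x_a).$$
By (3.7), $W_{a,c}$ and $W_{c,b}$ have $C^1$-norm at most $w_n$. Thus (3.3) gives $|x_c-x_a|\le|I_{a,c}|+w_n+V_{a,c}$, and
$$\begin{aligned}|I_{a,b}|&\le(1+w_n)\big(|I_{a,c}|+|I_{c,b}|\big)+w_n(w_n+V_{a,c})\\&\le\big((1+w_n)k_n+1\big)\,w_n(2w_n+V_{a,b}).\end{aligned}$$
Here we used $V_{a,c}+V_{c,b}=V_{a,b}$. Since $2w_n^2=w_{n+1}^2$, the claim follows for $n+1$.

Take the least $n$ with $2^n\ge qs$. Then $w_n\le Cs^{\eta-1/2}\le C$, and
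$$k_n\le(n+1)\prod_{j<n}(1+w_j)\le(n+1)e^{3w_n}\le C\log(2s).$$
As $\beta+\eta<1/2$, we get $w_n\le k_nw_n\le Cs^{-\beta}$. Moreover $V_{s,t}\le C\mu+s^{-2\beta}$, by (3.8) and the bound $|G(x)|\le C\min(1,|x|)$. The error term in (3.9) equals
$$I_{s,t}+\big(W_{s,t}(x_s)-W_{s,t}(0)\big)+\int_s^t\delta_r\,\frac{dr}r.$$
These three terms have the required size by (3.10), (3.7) and (3.8), respectively. ∎

For the first application of (3.9) we use only $\mu\le1$ and $|W_{s,t}(0)|\le Cs^{-\beta}$. Since $G$ is Lipschitz, Gronwall's inequality gives, for $s\in\mathbb T$ with $s\ge T$,
$$|x_t-y(t,s,x_s)|\le C_1s^{-\beta}\qquad(s\le t\le qs,\ t<\tau(s)).\tag{3.11}$$
The constant $C_1$ is non-random. Increase $T$ by a fixed integer so that $C_1T^{-\beta}\le\rho/2$, and put $S=qT=O_M(1)$.

**Lemma 3.3.** *There is no reset after time $S$.*

**Proof.** Consider times $s\in\mathbb T$ with $s\ge T$. Call $s$ *safe* if $x_s=\xi$ or $|x_s|\le\rho$.

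Whenever $\tau(s)>qs$, the time $qs$ is safe, by (2.2), (3.5) and (3.11). Reset times are also safe. Hence $\tau(T)\wedge qT$ is a safe time not exceeding $S$.

If $s$ is safe, then $y(t,s,x_s)$ stays within $C_0\rho$ of $\mathcal O$. Were $\tau(s)\le qs$, (3.11) would put $x_{\tau(s)-}$ within $(C_0+1)\rho$ of $\mathcal O$, hence in $\operatorname{int}D_0$, contrary to (3.4). So $\tau(s)>qs$, and $qs$ is safe again. By induction, no reset follows a safe time. ∎

*From one interval to the half-line.* Let $0<\kappa\le\nu$ and $M\ge0$. Suppose that $f\ge0$ satisfies
$$f_t\le C_0(s/t)^\alpha f_s+Ms^{-\kappa}\qquad(s=q^jS,\ j\ge0,\ s\le t\le qs).\tag{3.12}$$
By (3.5), the numbers $u_j=(q^jS)^\kappa f_{q^jS}$ satisfy $u_{j+1}\le u_j/2+qM$, so $u_j\le u_0+2qM$. Using (3.12) once more between these times, we get
$$\sup_{t\ge S}t^\kappa f_t\le C(S^\kappa f_S+M).\tag{3.13}$$

*The rate of convergence.* By (2.2), (3.11) and Lemma 3.3, the function $f_t=|x_t|$ satisfies (3.12) with $\kappa=\beta$ and $M=C_1$. Since $x_S\in D_0$, it follows that
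$$|x_t|\le C(S/t)^\beta\qquad(t\ge S).\tag{3.14}$$

*The residual.* Let $z_t$ be the integral in (3.1), and let $R_t=x_t-z_t$. By Condition 2.2,
$$\dot z_t=\frac1t\big(A^*z_t+H(t,0)\big)=\frac1t\big(A^*z_t+\bar H(t,0)+O(t^{-\nu})\big).$$
Integrate this and subtract it from (3.9), now using (3.14) and $G(x)=A^*x+O(|x|^2)$. The term $W_{s,t}(0)$ cancels. Since $2\beta=\nu$, we obtain
$$R_t=R_s+\int_s^tA^*R_r\,\frac{dr}r+O\big((S/s)^\nu\big)\qquad(S\le s\le t\le qs).$$
Gronwall's inequality gives $|R_t-\Phi(t,s)R_s|\le C(S/s)^\nu$. Thus $f_t=|R_t|$ satisfies (3.12) with $\kappa=\nu$ and $M=CS^\nu$, and (3.13) yields
$$\sup_{t\ge S}t^\nu|R_t|\le CS^\nu(1+|R_S|).$$
For $t\in\mathbb T$ with $t\le S$, including $t=S$, we have $x_t\in D_0$ and therefore
$$|R_t|\le Y:=C+C_0S\int_1^\infty|H(r,0)|\,\frac{dr}{r^2}=O_M(1).$$
Hence $\sup_{t\in\mathbb T}t^\nu|R_t|\le CS^\nu(1+Y)=O_M(1)$. ∎

### Proof of Theorem 3.2

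Again take $x^*=0$. For $n\ge2$ and $n-1\le t<n$, put
$$H(t,x)=H(n,x),\qquad v_n=H(n,x_{n-1})+\delta H(n),\qquad x_t=x_{n-1}+(t-n+1)\frac{v_n}n.$$
This field is $H([t],x)$ shifted by one time unit, so it satisfies Conditions 2.1–2.3 with shifted $\sigma$-algebras. The interpolated path satisfies (3.4) with $\mathbb T=\{1,2,\dots\}$.

Make the same reductions as before, and define $\delta_t$ by the differential equation in (3.3). We must check that it satisfies (2.3). Since $x_{n-1}\in D_0$, we have $v_n=O_M(1)$. Both $|t\dot x_t-v_n|$ and $|x_t-x_{n-1}|$ are at most $|v_n|/n$. Consequently
$$|\delta_t-\delta H(n)|\le Cn^{-1/2-\varepsilon}+(C+L_t)\frac{|v_n|}n=O_M(t^{-1/2-\varepsilon}).$$
Also $\tau(\sigma)=\tau([\sigma])$, so for integer $q$
$$\int_\sigma^{\tau(\sigma)\wedge q\sigma}|\delta H([r]+1)|\,\frac{dr}r\le2\sum_{[\sigma]<n\le\tau([\sigma])\wedge2q[\sigma]}\frac{|\delta H(n)|}n.$$
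Thus Condition 2.5 gives (2.3) for $\delta$, and the preceding proof gives (3.1) at integer times $N$.

It remains to replace the integral by the sum. The derivative of $\Phi(N,r)/r$ in $r$ is $-(A^*+I)\Phi(N,r)/r^2$, whose norm is at most $CN^{-\nu}r^{\nu-2}$. Also $\|\Phi(N,1)\|\le C_0N^{-\nu}$. So the integral in (3.1) and the sum in (3.2) differ by at most
$$CN^{-\nu}\sum_{n\ge1}n^{\nu-2}|H(n,0)|.$$
The series is $O_M(1)$ because $\nu<1$. ∎

### Proof of Theorem 3.3

Algorithm DFL is Algorithm DR with
$$H(n,x)=Q(\bar\phi_n(x)),\qquad\delta H(n)=Q(\phi_n)-Q(\bar\phi_n(x_{n-1})).$$
We verify the conditions of Theorem 3.2 for every $\varepsilon<1/2$.

Use the norm $(\phi^TP\phi)^{1/2}$ on the state space. By continuity, there are $0<\lambda<1$ and a bounded open set $U\supset D_0$, with closure in $D$, on which $\|A(x)\|\le\lambda$. The initial value $\bar\phi_1(x)$ affects neither the algorithm nor $G$ on $U$. We may therefore replace it by the constant $\bar\phi_1=\bar\phi_1(x^*)$.

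*The frozen field.* We have
$$\bar\phi_n(x)=A(x)^{n-1}\bar\phi_1+\sum_{k=1}^{n-1}A(x)^{k-1}B(x)e_{n-k}.\tag{3.15}$$
On $U$, the matrices $A^{k-1}$ and $A^{k-1}B$ and their first three derivatives are bounded by $c_k=Ck^3\lambda^k$. Let $u$ be a component of $\bar\phi$ or of one of its first three derivatives. Then $u$ is adapted and $M$-bounded, and
$$\gamma_m(h,u)\le\sum_{k\le h}c_k\gamma_m(h-k,e)+2M_m(e)\sum_{k>h}c_k,$$
which is summable in $h$. For a product of two such processes,
$$\gamma_m(h,uv)\le2M_{2m}(u)\gamma_{2m}(h,v)+2M_{2m}(v)\gamma_{2m}(h,u).$$
Indeed, $\|X-\mathrm E(X\mid\mathcal G)\|_m\le2\|X-Z\|_m$ for any $\mathcal G$-measurable $Z$, and we take for $Z$ the product of the two conditional expectations. Since $Q$ has degree at most two, Condition 2.1 follows.

By (3.15) and wide-sense stationarity, the first and second moments of $\bar\phi_n(x)$ converge geometrically, uniformly on $U$. This gives Condition 2.2.

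*The perturbation.* Since $x_n\in D_0$, we have $|\phi_{n+1}|\le\lambda|\phi_n|+C|e_n|$. Together with Sobolev's inequality for $\chi\bar\phi_n$, this shows that
$$\Lambda_n=1+|\phi_n|+\|\chi\bar\phi_n\|_{C^1}=O_M(1).$$
Put $\Delta_n=\phi_n-\bar\phi_n(x_{n-1})$. Then $|\Delta_n|\le\Lambda_n$ and $|\delta H(n)|\le C\Lambda_n|\Delta_n|$, so $\delta H$ is $M$-bounded. The state equations give $\Delta_{n+1}=A(x_n)(\phi_n-\bar\phi_n(x_n))$, whence
$$|\Delta_{n+1}|\le\lambda|\Delta_n|+\Lambda_n|x_n-x_{n-1}|.\tag{3.16}$$

Fix $q>1$ and let $\Lambda=\max_{n\le q^2s}\Lambda_n$. By Lemma 4.2, $\Lambda=O_M(s^\theta)$ for every $\theta>0$. Let $s\le\sigma\le qs$. At times $\sigma<n<\tau(\sigma)\wedge q\sigma$ there is no reset, so $|x_n-x_{n-1}|=|Q(\phi_n)|/n\le C\Lambda^2/s$. Iterating (3.16) from $n=\sigma+1$ gives
$$|\delta H(n)|\le C\Lambda^4(\lambda^{n-\sigma}+1/s)\qquad(\sigma\le n\le\tau(\sigma)\wedge q\sigma).$$
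The left side of (2.4) is therefore at most $C\Lambda^4/s=O_M(s^{4\theta-1})$. As $\theta$ is arbitrary, Condition 2.5 holds for every $\varepsilon<1/2$. ∎

## 4 Appendix: Two auxiliary results

The first lemma is the bounded-weight case of [7, Theorem 1.1]. We include the standard argument. It applies to vectors and matrices componentwise.

**Lemma 4.1.** *Let $u$ be a scalar, zero-mean $L$-mixing process, and let $f$ be non-random and measurable with $|f|\le1$ on $[a,b]$. For even $m\ge2$,*
$$\Big\|\int_a^bf_ru_r\,dr\Big\|_m^2\le m(m-1)M_m(u)\Gamma_m(u)\,(b-a).$$

**Proof.** Put $Z_t=\int_a^tf_ru_r\,dr$ and $J=\sup_{a\le t\le b}\|Z_t\|_m<\infty$. Two applications of the chain rule give
$$Z_t^m=m(m-1)\int_a^t\!\int_a^rf_rf_v\,u_ru_vZ_v^{m-2}\,dv\,dr.$$
The variable $\mathrm E(u_r\mid\mathcal F_v^+)$ has mean zero and is independent of the $\mathcal F_v$-measurable variable $u_vZ_v^{m-2}$. Subtracting it from $u_r$ and using Hölder's inequality, we get
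$$\big|\mathrm E\,u_ru_vZ_v^{m-2}\big|\le\gamma_m(r-v,u)M_m(u)J^{m-2}.$$
Integration yields $J^m\le m(m-1)M_m(u)\Gamma_m(u)(b-a)J^{m-2}$. ∎

**Lemma 4.2.** *Let the family $(Y_{n,i})$, $n\ge1$, $1\le i\le Cn^k$, be $M$-bounded. Then $\sup_{n,i}n^{-\theta}|Y_{n,i}|=O_M(1)$ for every $\theta>0$.*

**Proof.** The $m$-th moment of the supremum is at most $CM_m(Y)^m\sum_nn^{k-\theta m}$, which is finite for all large $m$. ∎
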